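# Approximate Sensitivity Analysis for All Coefficients of a Degenerate Linear Program in Subcubic Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a degenerate linear program, correct one-sided shadow prices and optimal partition ranges are usually found by solving auxiliary linear programs for each coefficient. We approximate all of them together in subcubic time. The input is a linear program with $n$ variables and a well-centered strictly complementary optimal pair, as supplied by path-following methods. Our randomized algorithm finds every symmetrized range within a factor $1+\epsilon$. It finds every one-sided shadow price within $\epsilon$ times the difference between the two one-sided prices. It uses $\tilde O(n^{(3+\omega)/2}/\epsilon)$ real arithmetic operations, where $\omega<2.372$ is an exponent for matrix multiplication, compared with about $n^{\omega+1}$ for solving the auxiliary problems separately. No nondegeneracy assumption is made, and no condition number enters the bound. Under the orthogonal vectors hypothesis, nearly quadratic time is necessary even for sparse problems.

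**Key words.** sensitivity analysis – degeneracy – optimal partition – interior-point methods – fast matrix multiplication

## 1. Introduction

This paper studies the cost of producing a correct sensitivity report for a linear programming (LP) problem. For each right-hand side and cost coefficient, such a report gives the rates of change of the optimal value and a range in which the structure of the solution persists.

If the solution is unique and nondegenerate, the whole report follows from one matrix inversion. Under degeneracy, the numbers obtained from a basis can be misleading. Adler and Monteiro [1] and Jansen, de Jong, Roos and Terlaky [8] obtain the correct information from the optimal partition, by solving up to four auxiliary LPs per coefficient. A dense LP with $n$ variables can be solved to high accuracy in about $n^\omega$ operations [4, 18]. The report then costs about $n^{\omega+1}$, which is at least cubic for every value of $\omega$. We know of no smaller published bound for general LPs with $\Theta(n)$ constraints, even at a fixed relative accuracy.

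Yıldırım and Todd [16] proposed reading ranges from a single Newton step at a near-optimal interior point. Their bounds require one factorization, and they converge to the symmetrized basis ranges in the nondegenerate case. For general degenerate problems they recover only a fraction of the symmetrized partition ranges [17]. The example in Section 2.1 shows that this fraction can be as small as $2/n$ at every interior point.

We show that one factorization for each optimal face suffices to recover a fraction $1/(1+\epsilon)$, under any degeneracy. Starting from a well-centered strictly complementary pair, we approximate all symmetrized ranges and all shadow price intervals in $\tilde O(n^{2.686}/\epsilon)$ operations. With ordinary matrix multiplication the bound is $\tilde O(n^3/\epsilon)$. For fixed $\epsilon$, the latter matches the cost of inverting a basis by Gaussian elimination, up to logarithmic factors. The output is always conservative, and randomization affects only its sharpness.

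The proof reduces every entry of the report to nonnegative linear systems built from two orthogonal projections. Centrality makes an accuracy of order $\epsilon/n$ sufficient. The rows and columns of a projection have length at most one, so these systems can be solved by sampling single entries, with an occasional exact matrix-vector product. We run all the systems side by side and combine their exact products into matrix multiplications.

The sampling method is adapted from the variance-reduced coordinate method of Carmon, Jin, Sidford and Tian [3], and its anchor update follows Alacaoglu and Malitsky [2]. We give a complete analysis of the variant that we need. The use of a rounding to obtain relative accuracy from a gradient method appears in Nesterov [12]. Our contributions are the reduction, the batching, and the resulting complexity bound.

Three restrictions should be kept in mind. The dependence on $1/\epsilon$ is linear. We count real arithmetic operations rather than bit operations. Finally, the farther endpoint of a range is approximated only up to a chosen multiple of the nearer one.

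Section 2 states the main theorem and reduces it to a result on linear systems, which is proved in Section 3. Section 4 gives the lower bound, and Section 5 contains a short discussion.

## 2. Linear Programming

We consider the primal and dual problems
$$
\min\{c^Tx: Ax=b,\ x\ge0\},\qquad \max\{b^Ty: A^Ty+s=c,\ s\ge 0\},
$$
where $A\in\mathbb R^{m\times n}$ has full row rank and $n\ge2$. Both problems are assumed strictly feasible, so their optimal faces are bounded. We write $e$ for a vector of ones, $e_j$ for a unit vector, and $X,S$ for the diagonal matrices of $x,s$.

An operation is an arithmetic operation, a comparison, an evaluation of $\exp$ or $\ln$, or a uniform random draw from $[0,1]$. We fix $\omega\in(2,3]$ such that $n\times n$ matrices can be multiplied in $O(n^\omega)$ operations; one may take $\omega<2.372$ [14]. Let $M(n,k)$ be the cost of multiplying an $n\times n$ matrix by an $n\times k$ matrix, with
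$$
\max\{n^2,nk\}\le M(n,k)\le 2n^2k .
$$
The notation $\tilde O$ hides powers of logarithms of the parameters appearing in a bound.

### 2.1. Optimal Partition Approach

Let $(x,y,s)$ be a strictly complementary optimal pair. The optimal partition consists of $B=\{i:x_i>0\}$ and $N=\{i:s_i>0\}$. For $\kappa\ge1$, we call the pair *$\kappa$-central* if every optimal pair $(x',y',s')$ satisfies
$$
\sum_{i\in B}x_i'/x_i\le\kappa n,\qquad \sum_{i\in N}s_i'/s_i\le\kappa n. \tag{1}
$$

Path-following methods lead to such pairs with $\kappa=O(1)$; see Güler and Ye [6]. Indeed, suppose that a strictly feasible iterate satisfies $\bar x_i\bar s_i\ge \bar x^T\bar s/(\kappa n)$ for all $i$. The identity $\bar s^Tx'+\bar x^Ts'=\bar x^T\bar s$ gives (1) with $\bar x,\bar s$ in place of $x,s$. Hence optimal limit points of such iterates are $\kappa$-central. A finite termination step [11] that changes each component of $\bar x_B$ and $\bar s_N$ by at most a factor of two yields a $2\kappa$-central pair.

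A *direction* $\Delta$ is either a vector $\Delta b\in\mathbb R^m$ or a vector $\Delta c\in\mathbb R^n$. Define
$$
h(\Delta b)=\max_{y'\text{ optimal}}\Delta b^T(y'-y),\qquad
h(\Delta c)=\max_{x'\text{ optimal}}\Delta c^T(x'-x).
$$
The two one-sided derivatives of the optimal value along $\Delta b$ are the endpoints of
$$
[\,\Delta b^Ty-h(-\Delta b),\ \Delta b^Ty+h(\Delta b)\,].
$$
The same holds for $\Delta c$, with $x$ in place of $y$. Define also
$$
\begin{aligned}
t(\Delta b)&=\sup\{t\ge0: A_Bz=b+t\Delta b\text{ for some }z\ge0\},\\
t(\Delta c)&=\sup\{t\ge0: A_B^Ty'=c_B+t\Delta c_B,\ A_N^Ty'\le c_N+t\Delta c_N\text{ for some }y'\}.
\end{aligned}
$$
The range in which the optimal partition persists has endpoints $-t(-\Delta)$ and $t(\Delta)$ [1, 8]. The *symmetrized range* has radius $\min\{t(\Delta),t(-\Delta)\}$.

To see the limitation of a single step, take $c=0$ and the constraints
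$$
x_j^+-x_j^-=0\quad(j=1,\dots,n/2),\qquad \sum_j(x_j^++x_j^-)=1 .
$$
Each of the first $n/2$ right-hand sides has range $[-1,1]$. At any feasible point, some $j$ has $x_j^++x_j^-\le2/n$. The step in [16] requires $|\Delta x_i|\le x_i$ for all $i$, so its bound for this $j$ is at most $2/n$.

We can now state the main result.

**Theorem 1.** *Suppose that we are given a $\kappa$-central pair, the number $\kappa$, a list of $k$ directions, and parameters $\epsilon\in(0,1]$ and $\Lambda\ge1$. There is a randomized algorithm that uses*
$$
\tilde O\Big(n^\omega+\frac{\kappa\Lambda\, n}{\epsilon}\sqrt{k\,M(n,k)}\Big) \tag{2}
$$
*operations and returns numbers $\hat h(\Delta)\ge h(\Delta)$ and $\hat t(\Delta)\le t(\Delta)$ for each direction in the list. With probability at least $1-1/n$, all these numbers satisfy*
$$
\hat h(\Delta)\le(1+\epsilon)h(\Delta),\qquad
\hat t(\Delta)\ge\frac{\min\{t(\Delta),\Lambda\, t(-\Delta)\}}{1+\epsilon}. \tag{3}
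$$
*In particular, the $2(m+n)$ signed coordinate directions require $\tilde O(\kappa\Lambda n^{(3+\omega)/2}/\epsilon)$ operations.*

Taking $\Lambda=1$ gives every symmetrized range within a factor $1+\epsilon$. A larger $\Lambda$ gives both endpoints whenever their magnitudes differ by at most a factor $\Lambda$.

Longer lists are cheaper per direction. Lotti and Romani [10] show that for each $\gamma>0$ there is an integer $C$ with $M(n,n^C)=O(n^{C+1+\gamma})$. For $k=n^C$ and fixed $\kappa,\Lambda,\epsilon$, the cost per direction is therefore $O(n^{3/2+\gamma})$. For small $\gamma$, this is less than the cost of one dense back-substitution.

### 2.2. Interior-Point Approach

We first put the primal and dual questions in a common form. For a subspace $\mathcal L\subseteq\mathbb R^d$, let
$$
Q=(e+\mathcal L)\cap\mathbb R^d_+,\qquad
h_Q(a)=\max_{z\in Q}a^T(z-e),\qquad
t_Q(v)=\sup\{t\ge0:e+tv\in\mathbb R^d_++\mathcal L\}.
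$$

**Proposition 1.** *Under the hypotheses of Theorem 1, the following can be done in $O(n^\omega+M(n,k))$ operations. We construct the orthogonal projections onto two subspaces, whose sets $Q$ both satisfy $e^Tz\le\kappa n$ for all $z\in Q$. We express each $h(\Delta)$ and $t(\Delta)$ either as zero or as a value of $h_Q$ or $t_Q$, at a vector depending linearly on $\Delta$.*

*Proof.* Take
$$
\mathcal L_P=\ker(A_BX_B),\qquad
\mathcal L_D=\{S_N^{-1}A_N^Tw:A_B^Tw=0\}.
$$
The corresponding sets $Q_P$ and $Q_D$ consist of the vectors $X_B^{-1}x_B'$ and $S_N^{-1}s_N'$ arising from optimal solutions. The bound on $e^Tz$ is therefore (1).

We have $h(\Delta c)=h_{Q_P}(X_B\Delta c_B)$. If $A\xi=\Delta b$, then $\Delta b^T(y'-y)=-\xi_N^T(s'_N-s_N)$ for every dual optimal $(y',s')$. Thus $h(\Delta b)=h_{Q_D}(-S_N\xi_N)$.

If $\Delta b$ is outside the range of $A_B$, then $t(\pm\Delta b)=0$. Otherwise $t(\Delta b)=t_{Q_P}(v)$, where $A_BX_Bv=\Delta b$. If $\Delta c_B$ is outside the range of $A_B^T$, then $t(\pm\Delta c)=0$. Otherwise choose $w$ with $A_B^Tw=\Delta c_B$, so that
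$$
t(\Delta c)=t_{Q_D}\big(S_N^{-1}(\Delta c_N-A_N^Tw)\big).
$$

The projections and the generalized inverses needed here cost $O(n^\omega)$ operations [7]. Applying them to all directions costs $O(M(n,k))$. □

The main tool is the following theorem, proved in Section 3.

**Theorem 2.** *Let $H$ have $O(n)$ rows and columns, each of Euclidean length at most one. Given $k$ right-hand sides $f$ and $\delta\in(0,1]$, a randomized algorithm uses*
$$
\tilde O\big(M(n,k)+\delta^{-1}\sqrt{k\,M(n,k)}\big)
$$
*operations and, for each $f$, either rejects or returns a vector $z$ with*
$$
z\ge-\delta e,\qquad \|Hz-f\|_\infty\le\delta. \tag{4}
$$
*If $Hz^*=f$ for some $z^*\ge0$ with $e^Tz^*\le1$, then $f$ is rejected with probability at most $1/2$.*

**Proposition 2.** *Let the orthogonal projection $P$ onto $\mathcal L\subseteq\mathbb R^d$ be given, where $d\le n$. Suppose that $e^Tz\le R$ on $Q$, where $R\ge n$ is known. Then the conclusions of Theorem 1 hold for the values of $h_Q$ and $t_Q$ at $k$ given vectors, with $\tilde O(\Lambda R\,\epsilon^{-1}\sqrt{kM(n,k)})$ operations.*

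*Proof.* Put $P^\perp=I-P$ and $\beta=\epsilon/3$. We give a test for each function at a trial value $t\ge1$, and then apply bisection.

*The test for $h_Q(a)$.* Replacing $a$ by $Pa$ does not change the value. If $Pa=0$, the value is zero. Otherwise we may scale so that $a\in\mathcal L$ and $\|a\|_2=1$. Since $e+a\in Q$, and $\|z-e\|_1\le2R$ on $Q$, we have $1\le h_Q(a)\le2R$. Apply Theorem 2 with
$$
H=\frac12\begin{bmatrix}P\\ e^T/\sqrt d\end{bmatrix},\qquad
f=\frac12\begin{bmatrix}-a/t\\ 1/\sqrt d\end{bmatrix},\qquad
\delta=\frac{\beta}{7R}.
$$

By LP duality,
$$
h_Q(a)=\min\{e^T\lambda:\lambda\ge0,\ P\lambda=-a\}.
$$
Since $Q$ is bounded, $\mathcal L^\perp$ contains a positive vector. Hence, for every $t\ge h_Q(a)$, some feasible $\lambda$ has $e^T\lambda=t$. Then $\lambda/t$ is an exact solution of the kind required in Theorem 2.

Conversely, suppose that the test returns a vector $\lambda$, and put $\rho=P\lambda+a/t$. For $z\in Q$, (4) gives
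$$
\frac{a^T(z-e)}t=\rho^T(z-e)-\lambda^Tz+e^T\lambda
\le4\delta R+\delta R+1+2\delta\sqrt d\le1+\beta .
$$
Thus acceptance proves $h_Q(a)\le(1+\beta)t$.

*The test for $t_Q(v)$.* If $P^\perp v=0$, the value is infinite. Otherwise we may assume that $v\in\mathcal L^\perp$ and $\|v\|_2=1$. Set
$$
t^*=\min\{t_Q(v),\Lambda t_Q(-v)\},\qquad R'=(1+\Lambda)R.
$$
Since $e\pm v\ge0$, we have $t^*\ge1$. For any finite $t$ with $0\le t\le t^*$, there are vectors $z^+,z^-\ge0$ with
$$
P^\perp z^+=P^\perp(e+tv),\qquad P^\perp z^-=P^\perp(e-tv/\Lambda).
$$
The point $(z^++\Lambda z^-)/(1+\Lambda)$ belongs to $Q$, so $e^Tz^++\Lambda e^Tz^-\le R'$. It follows that
$$
t(1+1/\Lambda)=\|P^\perp(z^+-z^-)\|_2\le R',
$$
and hence $t^*\le\Lambda R$. Apply Theorem 2 with
$$
H=P^\perp,\qquad f=P^\perp(e+tv)/R',\qquad \delta=\beta/(2R').
$$
If $t\le t^*$, then $z^+/R'$ is an exact solution of the required kind.

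Conversely, suppose that the test returns $z$, and put $\rho=R'(Hz-f)\in\mathcal L^\perp$. By (4),
$$
z'=\frac{R'z-\rho+\beta e}{1+\beta}\ge0,\qquad
P^\perp z'=P^\perp\Big(e+\frac{tv}{1+\beta}\Big).
$$
Thus acceptance proves $t_Q(v)\ge t/(1+\beta)$.

*Bisection.* Start with $[1,2R]$ for $h_Q$ and $[1,\Lambda R]$ for $t_Q$. Test the geometric mean of the endpoints until their ratio is at most $1+\beta$.

- For $h_Q$, acceptance replaces the upper endpoint and rejection replaces the lower one. Return $1+\beta$ times the final upper endpoint.
- For $t_Q$, acceptance replaces the lower endpoint and rejection replaces the upper one. Return the final lower endpoint divided by $1+\beta$.

These outputs are always conservative. If no system having an exact solution of the required kind is rejected, they are within a factor $(1+\beta)^2\le1+\epsilon$ of $h_Q(a)$ and $t^*$ in the sense of (3). We repeat each test $O(\log(nk\Lambda R/\epsilon))$ times and accept if any run accepts. This makes the total failure probability at most $1/(2n)$.

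In each test, $H$ depends on neither the given vector nor $t$. One call to Theorem 2 therefore serves all $k$ bisections. The operation count follows because $\delta^{-1}=O(\Lambda R/\epsilon)$ and $M(n,k)\le\sqrt2\,n\sqrt{kM(n,k)}$. □

*Proof of Theorem 1.* Apply Proposition 2, with $R=\kappa n$, to the two subspaces of Proposition 1. For $k=O(n)$ we have $M(n,k)=O(n^\omega)$, which gives the last assertion. □

### 2.3. Two Further Applications

Proposition 2 can also be used before the optimal partition is known. Let $(x,y,s)$ be a strictly feasible iterate with gap $g=x^Ts$ and $x_is_i\ge g/(\kappa n)$ for all $i$. Consider
$$
F=\{z\ge0:Az=b,\ c^Tz\le c^Tx+g\}.
$$
On $F$ we have $s^Tz\le2g$. Hence $\sum_i z_i/x_i\le2\kappa n$, and the slack in the cost constraint is at most $2g$. Scale the variables by $x$ and this slack by $g$. Proposition 2 then applies in dimension $n+1$, with $R=2\kappa n+2$.

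We obtain the largest increase and decrease of every variable over $F$, within a factor $1+\epsilon$, in $\tilde O(\kappa n^{(3+\omega)/2}/\epsilon)$ operations. This is an approximate round of optimization-based bound tightening [5].

Second, let $C$ have $n$ rows and at most $n$ columns. Its $\ell_1$ sensitivities [13] are
$$
\sigma_i=\max\{(Cw)_i:\|Cw\|_1\le1\}.
$$
Let $Q$ consist of the pairs $(z^+,z^-)\ge0$ for which $z^+-z^-$ is in the range of $C$ and $e^T(z^++z^-)=2n$. Then $h_Q((e_i,-e_i))=2n\sigma_i$. Thus all the $\sigma_i$ can be approximated within a factor $1+\epsilon$ in $\tilde O(n^{(3+\omega)/2}/\epsilon)$ operations. Both applications succeed with probability at least $1-1/n$.

## 3. Systems with Many Right-Hand Sides

We now prove Theorem 2. If $\|f\|_2>1$, no exact solution of the required kind exists, and we reject. Otherwise put
$$
G=\frac12\begin{bmatrix}0&-H^T&H^T\\ H&0&0\\ -H&0&0\end{bmatrix},\qquad
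w=\frac12\begin{bmatrix}0\\-f\\ f\end{bmatrix}.
$$
The matrix $G$ is skew-symmetric, of order $\nu=O(n)$. Its columns and the vector $w$ have length at most one. If $z^*$ exists, then $u=(z^*,0,0)$ satisfies
$$
u\ge0,\qquad e^Tu\le1,\qquad Gu+w=0. \tag{5}
$$
It suffices to find $\hat q$ with
$$
\hat q\ge-\tfrac\delta2e,\qquad G\hat q+w\ge-\tfrac\delta2e, \tag{6}
$$
since the first block of $\hat q$ then satisfies (4).

### 3.1. The Algorithm

Logarithms of vectors are taken componentwise. For an integer $T\ge\nu$, set
$$
\ell=2+2\ln\nu,\quad K=100\ell,\quad \theta=\frac1T,\quad
\eta=\frac1{4K\sqrt T},\quad J=\Big\lceil\frac{12\ell}{\delta\eta T}\Big\rceil .
$$
For each column $i$, define a probability distribution on the rows by
$$
\rho_{ji}=\frac{G_{ji}^2+1/\nu}{\|Ge_i\|_2^2+1}.
$$
The denominator is at most two, so
$$
G_{ji}^2/\rho_{ji}\le2,\qquad |G_{ji}|/\rho_{ji}\le\sqrt\nu. \tag{7}
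$$

We maintain a current point $r$ and an anchor $p$, both initially $e/\nu$. There are $J$ epochs. An epoch starts by setting $r_0=r$ and computing $g=Gp+w$. For $t=1,\dots,T$, it then performs the following steps.

1. Define $q_t$ by
$$
(1+\theta)\ln q_t=\ln r_{t-1}+\theta\ln p-\eta g .
$$
2. Take an approximation $\tilde q$, determined by the past, with $q_t\le\tilde q\le9q_t$. Let $Z=e^T(\tilde q+p)$. If $Z>K$, abort the run. Otherwise put $\pi=(\tilde q+p)/Z$.
3. Draw $i$ with probability $\pi_i$, and then $j$ with probability $\rho_{ji}$. Set
$$
\psi_t=\frac{q_{t,i}-p_i}{\pi_i}\,e_i,\qquad
\zeta_t=\frac{G_{ji}(q_{t,i}-p_i)}{\rho_{ji}\pi_i}\,e_j,\qquad
\ln r_t=\ln q_t-\eta\zeta_t .
$$

The next epoch uses the current point $r_T$ and the anchor $p^+$ defined by $\ln p^+=\theta\sum_t\ln q_t$. Summing the updates gives
$$
\ln r_T+\ln p^+=\ln r_0+\ln p-\eta\sum_{t=1}^T(g+\zeta_t). \tag{8}
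$$
The output $\hat q$ is the average of $p+\psi_t$ over all $JT$ steps.

### 3.2. Convergence

For $a\ge0$ and $b>0$, let
$$
D(a,b)=\sum_i\big(a_i\ln(a_i/b_i)-a_i+b_i\big)\ge0 .
$$
We use three facts, the first of them for $a>0$:
$$
(\ln b-\ln a)^T(a-u)=D(u,b)-D(u,a)-D(a,b), \tag{9}
$$
$$
\sum_i\frac{(a_i-b_i)^2}{a_i+b_i}\le2D(a,b),\qquad e^Tb\le2D(u,b)+2. \tag{10}
$$
Identity (9) follows by expansion. The first inequality follows from Taylor's theorem for $a\ln a$. The second follows from $D(u,b/2)\ge0$ and $e^Tu\le1$.

**Lemma 1.** *Suppose that (5) has a solution. With probability at least $1/2$, the run does not abort and its output satisfies (6).*

*Proof.* Consider a step that does not abort. Write $q,\psi,\zeta$ for its vectors, and let $\mathbb E$ denote expectation conditional on the past. We have
$$
\mathbb E\psi=q-p,\qquad \mathbb E[\zeta\mid i]=G\psi,\qquad g+\mathbb E\zeta=G(q-u).
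$$
Since $\pi_i\ge(q_i+p_i)/K$, relations (7) and (10) give, for every index $j$,
$$
|\psi_j|\le K,\quad |\zeta_j|\le K\sqrt\nu,\quad
\mathbb E\psi_j^2\le2KD(q,p),\quad \mathbb E\zeta_j^2\le4KD(q,p). \tag{11}
$$

*A supermartingale.* Step 1 says that $\eta g=(\ln r_{t-1}-\ln q)+\theta(\ln p-\ln q)$. Applying (9) twice and discarding $D(q,r_{t-1})\ge0$, we obtain
$$
(1+\theta)D(u,q)\le D(u,r_{t-1})+\theta D(u,p)-\theta D(q,p)-\eta g^T(q-u).
$$
We have $\|\eta\zeta\|_\infty\le1/4$, and $\exp(a)\le1+a+a^2$ for $|a|\le1$. Step 3 therefore gives
$$
D(u,r_t)\le D(u,q)-\eta\zeta^T(q-u)+\eta^2\sum_jq_j\zeta_j^2 .
$$
Add these inequalities and take expectations. The linear terms vanish because $(q-u)^TG(q-u)=0$. Since $e^Tq\le K$, the quadratic term has expectation at most $4K^2\eta^2D(q,p)=\theta D(q,p)/4$. Hence
$$
\mathbb E D(u,r_t)+\theta D(u,q)\le D(u,r_{t-1})+\theta D(u,p)-\tfrac\theta2D(q,p). \tag{12}
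$$

Let $V$ be the sum of $\theta D(q,p)$ over all steps performed so far, including those in earlier epochs. After step $t$ of an epoch, define
$$
\Psi=D(u,r_t)+\theta\sum_{\tau=1}^tD(u,q_\tau)+(1-\theta t)D(u,p)+V/2 .
$$
By (12), a step does not increase $\Psi$ in expectation. A change of epoch does not increase it either, because $D(u,p)$ is convex in $\ln p$. We freeze all processes if the run aborts.

Thus $\Psi$ is a nonnegative supermartingale. Its initial value is $2D(u,e/\nu)\le\ell$. By the maximal inequality, the event $\mathcal A$ that $\Psi\le4\ell$ throughout has probability at least $3/4$.

On $\mathcal A$, we have $V\le8\ell$. By (10), every current point and anchor, including the final ones, has sum at most $8\ell+2\le9\ell$. Consequently $\|g\|_\infty\le10\ell$, and the weighted arithmetic-geometric mean inequality gives
$$
e^Tq_t\le\exp(\eta\|g\|_\infty)\,\frac{e^Tr_{t-1}+\theta e^Tp}{1+\theta}
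\le9\ell\exp(1/40)\le10\ell .
$$
It follows that $Z\le99\ell<K$. Hence the run does not abort on $\mathcal A$.

*The sampling errors.* Let $\xi$ be one fixed component of $\eta(\zeta-G\psi)$ or of $\eta(q-p-\psi)$. There are $2\nu$ choices. By (11), each step satisfies
$$
\mathbb E\xi=0,\qquad |\xi|\le1,\qquad \mathbb E\xi^2\le\theta D(q,p)/(4K).
$$
Therefore $\exp(\sum\xi-V/(4K))$ is a supermartingale with initial value one. Apply Markov's inequality and a union bound. With probability at least $3/4$, all $2\nu$ final sums satisfy
$$
\sum\xi\le V/(4K)+\ln(8\nu).
$$
On $\mathcal A$, the right-hand side is at most $2\ell$. The two events hold together with probability at least $1/2$, and we now assume that they do.

*The output.* Summing (8) over all epochs gives
$$
\eta\sum(g+\zeta)\ge-\big(2\ln\nu+2\ln(9\ell)\big)e\ge-4\ell e .
$$
Hence
$$
\begin{aligned}
\eta JT\,(G\hat q+w)&=\eta\sum(g+\zeta)-\eta\sum(\zeta-G\psi)\ge-6\ell e,\\
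\eta JT\,\hat q&=\eta\sum q-\eta\sum(q-p-\psi)\ge-2\ell e .
\end{aligned}
$$
Since $\eta JT\ge12\ell/\delta$, this proves (6). □

### 3.3. The Cost of an Epoch

Step 1 changes every component of $q_t$, so we perform it implicitly.

**Lemma 2.** *After $O(\nu^2)$ operations of preprocessing that depend only on $G$, each epoch requires one product $Gp$ and $O(T\log T)$ further operations. This holds whether or not (5) has a solution.*

*Proof.* We precompute the cumulative sums of each distribution $\rho_{\cdot i}$. Drawing $j$ then costs $O(\log\nu)$ operations.

Within an epoch, put
$$
v_0=\ln r_0-\ln p+\eta Tg,\qquad v_t=\ln q_t-\ln p+\eta Tg\quad(t\ge1).
$$
With $\zeta_0=0$, the updates become $(1+\theta)v_t=v_{t-1}-\eta\zeta_{t-1}$. Thus
$$
v_t=(1+\theta)^{-t}v_0-\eta\sum_{\tau<t}(1+\theta)^{\tau-t}\zeta_\tau. \tag{13}
$$
We store $(1+\theta)^tv_t$, which changes in at most one component per step. Any component of $q_t$ can then be evaluated in $O(1)$ operations.

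We claim that $\|v_t\|_1\le3T$. Unless the epoch aborts at once, $e^Tp\le K$, and so $\|g\|_2\le K+1$. Using (11) and $T\ge\nu$, we obtain
$$
\|\eta Tg\|_1\le T/2,\qquad \sum_t\|\eta\zeta_t\|_1\le T/4 .
$$
By (13), it is enough to show that $\|\ln r_0-\ln p\|_1\le2T$ at the start of each epoch. This holds initially. At the end of an epoch,
$$
\ln r_T-\ln p^+=v_T-\eta\zeta_T-\theta\sum_{t=1}^Tv_t .
$$
Substitute (13), and note that $(1+\theta)^{-t}\in[1/3,1]$ for $0\le t\le T$. The coefficient of $v_0$ has magnitude at most $2/3$. The coefficient of each $\eta\zeta_\tau$ has magnitude at most one. The norm is therefore at most $(2/3)(5T/2)+T/4\le2T$, which proves the claim.

We keep $\tilde q+p$ in a binary tree of partial sums, so that a draw or an update costs $O(\log\nu)$. To *refresh* component $i$ at step $t$, we set $\tilde q_i=3q_{t,i}$ and replace its deadline by the first step $t'$ with
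$$
\theta(t'-t)|v_{t,i}|>1 .
$$
Deadlines are found by binary search and stored in a priority queue; those beyond $T$ are ignored. We refresh all components at step 1. Afterwards we refresh a component when its deadline arrives, or when it was the index $j$ drawn in the preceding step.

Between refreshes, $v_{t,i}$ is only divided repeatedly by $1+\theta$, so $\ln q_{t,i}$ changes by at most one. Hence $q_t\le\tilde q\le9q_t$, as required.

If a deadline $t'$ set at step $t$ arrives without an intervening refresh, then $\theta\sum_{\tau=t}^{t'-1}|v_{\tau,i}|\ge1/3$. For each $i$, these time intervals are disjoint. The number of deadlines that arrive is therefore at most
$$
3\theta\sum_{t=1}^T\|v_t\|_1\le9T .
$$
There are at most $\nu+T$ other refreshes.

Finally, (8) gives $p^+$ in $O(\nu+T)$ operations, and the contribution of the epoch to $\hat q$ has the same cost. □

*Proof of Theorem 2.* Write $M=M(n,k)$, and choose
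$$
T=\max\{\nu,\lceil M/k\rceil\}=\Theta(M/k).
$$
Run the algorithm for all $k$ right-hand sides, one epoch at a time. The matrix $G$ is common to all runs, so their products $Gp$ form one matrix product of cost $O(M)$. By Lemma 2, the remaining work in an epoch is $O(kT\log T)=\tilde O(M)$. The number of epochs is
$$
J=\tilde O\big(1+\delta^{-1}\sqrt{k/M}\big).
$$
This gives the stated operation count. One more matrix product checks (4) for all outputs. We reject every run that aborts or fails this check. Lemma 1 bounds the probability of rejection when $z^*$ exists. □

## 4. A Lower Bound

For dense problems, reading the data takes quadratic time. We show that, conditionally, sparsity does not permit a subquadratic report, even a rough one.

The *orthogonal vectors hypothesis* concerns two lists $U,W$ of $\nu$ vectors in $\{0,1\}^d$, where $d=\lceil\log^2\nu\rceil$. It states that, for every $\gamma>0$, no randomized word-RAM algorithm decides in time $O(\nu^{2-\gamma})$ whether $u^Tw=0$ for some $u\in U$ and $w\in W$. It follows from the randomized strong exponential time hypothesis [15]. Krauthgamer and Trabelsi [9] prove related bounds for families of exact maximum flow problems. We use polynomial hashing to obtain a polynomial approximation gap.

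**Proposition 3.** *Assume the orthogonal vectors hypothesis, and fix $\gamma\in(0,1)$. For LPs with $L$ nonzero coefficients, no randomized word-RAM algorithm approximates $h(e_j)+h(-e_j)$ for all cost coefficients within a factor $L^{\gamma/7}$ in time $O(L^{2-\gamma})$. This remains true if an $O(\log^2L)$-central pair is supplied.*

*Proof.* We may assume that $0\notin U$. Choose a prime $q=\Theta(\nu^{\gamma/4})$, and put $r=\lceil4/\gamma\rceil+1$. By repeating vectors, we may assume that $q$ divides $\nu$.

Assign to the vectors $w^1,\dots,w^\nu$ of $W$ distinct polynomials of degree at most $r$ over $\mathbb F_q$. Choose this family to be closed under adding constants. Let $\Gamma_l\subseteq\mathbb F_q^2$ be the graph of the $l$th polynomial. Each graph has $q$ points, two graphs share at most $r$ points, and each point lies on $\nu/q$ graphs.

Put $w_0^l=1$. Consider the LP with zero objective, nonnegative variables $a,z,\sigma$, and constraints
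$$
\begin{aligned}
&\sum_{l=0}^\nu a_l=1,\\
&z_{pi}=\frac1q+\sum_{l:\,p\in\Gamma_l}a_lw_i^l &&(p\in\mathbb F_q^2,\ 0\le i\le d),\\
&\sigma_{pu}=\frac1q-z_{p0}+\sum_{i=1}^du_iz_{pi} &&(p\in\mathbb F_q^2,\ u\in U).
\end{aligned}
$$
It has full row rank, $n\ge\nu q^2$ variables, and $L=O(\nu q^2d)$ nonzeros. Eliminating $z$ gives
$$
\sigma_{pu}=\frac{e^Tu}{q}+\sum_{l:\,p\in\Gamma_l}a_l(u^Tw^l-1). \tag{14}
$$

Take $a_0=1/2$ and $a_l=1/(2\nu)$ for $l\ge1$. At this point every component of $z$ and $\sigma$ is at least $1/(2q)$. At any feasible point, their components sum to $O(\nu qd)$. This point, with $y=0$ and $s=0$, is therefore $O(d)$-central. The feasible set is bounded, so the dual is also strictly feasible.

Every feasible point is optimal, and $a_0=1$ is feasible. For $j\ge1$, the quantity $h(e_j)+h(-e_j)$ belonging to $a_j$ is thus the maximum feasible value of $a_j$.

If $w^j$ is orthogonal to no member of $U$, then (14) shows that this maximum is one. If $u^Tw^j=0$, summing (14) over $p\in\Gamma_j$ gives
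$$
0\le d-qa_j+rd .
$$
In that case the maximum is at most $(r+1)d/q$.

For large $\nu$, the ratio $q/((r+1)d)$ exceeds $L^{\gamma/7}$, so the assumed approximation distinguishes the two cases. Since $L=\tilde O(\nu^{1+\gamma/2})$, the total time is $\tilde O(\nu^{2-\gamma^2/2})$. This contradicts the hypothesis. □

## 5. Discussion

The one-step bounds of [16] are inexpensive because all directions share one matrix. We have shown that this advantage survives degeneracy. Given a well-centered optimal pair, two projections suffice to approximate all shadow price intervals and symmetrized partition ranges to relative accuracy $\epsilon$, in $\tilde O(n^{(3+\omega)/2}/\epsilon)$ operations.

Several questions remain. We do not know whether subcubic time is possible with logarithmic dependence on $1/\epsilon$ or $\Lambda$. At a breakpoint, where the partition range is a single point, we approximate both slopes but do not compute the adjacent linearity intervals. We have not analyzed rounding errors or tested the method numerically. Finally, our bounds leave open whether an approximate report can be produced in $\tilde O(n^\omega)$ operations, which is about the cost of solving the LP once.
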